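# On the Minimax Rate of Spatial Regression When Few Observations Are Reliable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of veracity scores in spatial regression requires more than three quarters of the observations to be free of noise. We determine how far this proportion can be lowered, and at what cost. We take $n$ uniformly distributed sites in a square of side $\lambda$, with $\lambda\to\infty$ and $n/\lambda^2\to\infty$, slowly varying covariates, and a Gaussian residual field of Matérn type with smoothness $\nu\in(0,1)$. An unidentified proportion $q$ of the observations is exact. The others carry i.i.d. additive noise from an arbitrary unknown symmetric law. If $nq^2$ exceeds a suitable power of $\log n$, the minimax error for the regression parameter is, up to logarithmic factors,
$$\frac1\lambda+\frac1{q\sqrt n}\Big(\frac{\lambda^2}{n}\Big)^{\nu/(3\nu+2)}.$$
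If $nq^2$ is below a small constant, no estimator has bounded error. With independent residuals the rate is $1/(q\sqrt n)$, so spatial dependence can make the problem polynomially easier. The lower bound hides the exact observations in a notch of the noise density. The upper bound is obtained by scoring close pairs of observations and by phase unwrapping.

## 1. Introduction

Crowdsourced spatial data are dense, but many of the readings are unreliable. Chakraborty, Lahiri and Wilson (2020) proposed to weight each reading by a veracity score (VS). Chakraborty and Lahiri (2019), henceforth CL, studied the version that compares a reading with a local median and needs no reference data. They work on a square of side $\lambda$ under mixed increasing-domain asymptotics, with a fixed proportion $q>3/4$ of good observations. For neighborhoods of half-width $\delta_n\to\infty$, they give the rate $\lambda/(\delta_n\sqrt n)+\delta_n/\lambda$, and they argue that the accuracy does not depend on the size of the noise. We ask what the best such noise-free guarantee is, over all estimators and as a function of $q$.

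For independent residuals the answer is known. Following Tsakonas et al. (2014), d'Orsi, Novikov and Steurer (2021) showed that the Huber estimator has error of order $1/(q\sqrt n)$ in fixed dimension, and that this is optimal in their model of oblivious outliers. Faster rates are known under shape restrictions on the noise (Liang and Yuan, 2020; Compton and Valiant, 2024, 2025). These results do not cover a densely sampled correlated field. Since clean spatial data give the rate $1/\lambda$, one might expect the answer $1/\lambda+1/(q\sqrt n)$.

We show that this is not the answer. For uniform sites, Gaussian residuals of Matérn type with smoothness $\nu\in(0,1)$, and i.i.d. symmetric additive noise, the second term must be multiplied by $(\lambda^2/n)^{\nu/(3\nu+2)}$. Our lower and upper bounds agree up to powers of $\log n$ whenever $nq^2$ exceeds a suitable power of $\log n$. Thus, in this model, the threshold $3/4$ can be replaced by $n^{-1/2}$, up to logarithms, and by nothing smaller. The lower bounds carry over to noise classes that also allow the multiplicative component of CL. The upper bound is proved for additive noise only.

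Section 2 constructs the estimator. Section 3 gives the conditions and the results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Scoring Methods Based on Close Observations

We observe sites $\mathbf s_1,\dots,\mathbf s_n\in\mathcal D_n=[0,\lambda]^2$ and
$$Z_i=\mathbf x(\mathbf s_i)'\beta+\epsilon(\mathbf s_i)+\eta_i,\qquad \beta\in\mathbb R^p,$$
where $\mathbf x(\mathbf s)=\mathbf x_0(\mathbf s/\lambda)$, $\epsilon$ is the residual field and $\eta_i$ is the noise. Throughout,
$$L=\log n,\qquad k=n/\lambda^2,\qquad h=k^{-\nu/(3\nu+2)},\qquad\text{so that}\quad kh^{2/\nu}=h^{-3}.\tag{2.1}$$

The estimator uses a random subsample of Poisson$(n/L)$ size, capped at $n$. A *patch* is a square of side $\lambda/L^3$. It is divided into $N$ square *cells* of side $d$, where $d/(h/L^8)^{1/\nu}\in[1/2,1]$. A cell contains on average $K=kd^2/L$ subsampled sites, and $NK=n/L^7$.

### 2.1. Two local statistics

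Given a trial value $\theta$, form the residuals $R_i=Z_i-\mathbf x(\mathbf s_i)'\theta$ and discard those with $|R_i|>H$. Add independent $N(0,h^2)$ jitter to the rest to obtain $\tilde R_i$. For a kernel $T$ that is symmetric in its arguments, put
$$\mathbb U(T)=\frac1{NK^2}\sum_{\text{cells }c}\ \sum_{i\ne j:\ \mathbf s_i,\mathbf s_j\in c}T(\tilde R_i,\tilde R_j),\qquad T^\pm(z,z')=\frac{T(z,z')\pm T(-z,-z')}2 .$$
For a window with center $x\in\mathbb R$ and width $B$, let
$$w_x(z)=e^{-(z-x)^2/(2B^2)},\qquad G_t(z,z')=w_x(z)w_x(z')\cos\{t(z-z')\}.$$
Finally, let $\chi(t)=(1+t^2)^{3/2}\operatorname{sech}(ht/L)$.

The **pair statistic** has parameters $(H,x,B,\Lambda)$. On a first patch compute $\hat S(t)=\mathbb U(G_t^+)$, and set
$$T(z,z')=\frac{z+z'-2x}{B^2}\int\chi(t)\hat S(t)G_t(z,z')\,dt.\tag{2.2}$$
The statistic is $\mathbb U(T^-)/\Lambda$, computed on a second patch. The integral in (2.2) acts as a learned, signed veracity score for a pair of readings.

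The **phase statistic** has parameters $(H,x,B,t,\alpha)$ and uses one patch. Let
$$\Psi=e^{\mathrm i\alpha}w_x+e^{-\mathrm i\alpha}w_{-x},\qquad E_c=K^{-1}\sum_{\mathbf s_i\in c}\Psi(\tilde R_i)e^{\mathrm it\tilde R_i}.$$
Number the cells along a path through adjacent cells. Put $\phi_1=\operatorname{Arg}E_1$ and $\phi_{c+1}=\phi_c+\operatorname{Arg}(E_{c+1}\bar E_c)$. Let $\hat m$ be the integer nearest to the median of the numbers $(tR_i-\phi_{c(i)})/(2\pi)$, where $c(i)$ is the cell of $\mathbf s_i$. The statistic is $(N^{-1}\sum_c\phi_c+2\pi\hat m)/t$.

We set $\operatorname{Arg}=0$ on $(-\infty,0]$, use midpoint medians (zero for an empty set), and round ties to even integers. Both statistics then change sign when the residuals and the jitter do.

### 2.2. Estimation of the regression parameter

Choose $\mathbf e_1,\dots,\mathbf e_p\in(0,1)^2$ such that the matrix $\mathbf X_0$ with rows $\mathbf x_0(\mathbf e_a)'$ is invertible. Let $J=\lceil L^2\rceil$. Within distance $\lambda/L$ of each $\lambda\mathbf e_a$, place $J(1+2\lceil L\rceil)$ patches separated by at least $\lambda/L^3$. These form *group* $a$.

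A *rule* is a choice of one of the two statistics and of its parameters. The parameters range over $n^{-C_0}\mathbb Z\cap[-n^{C_0},n^{C_0}]$, with $H,B,\Lambda,t>0$ and $C_0$ a large constant. For each rule we compute $J$ replicates on disjoint sets of patches, as follows.

1. Fit least absolute deviations to one patch from each group. The *pilot* $\theta$ is the circumcenter of the set of minimizers.
2. Compute the statistic on unused patches of each group, obtaining a vector $\mathbf T\in\mathbb R^p$. Replace $\theta$ by $\theta+\mathbf X_0^{-1}\mathbf T$. Do this $\lceil L\rceil$ times.

Select a rule for which the smallest coordinate box containing the $J$ replicates has the least diameter. The estimator $\hat\beta$ is its first replicate. If $\lambda<L^A$, where $A$ is the constant of Theorem 3.2, we take $\hat\beta$ to be a pilot instead.

The boxes are the confidence sets of Hartigan (1969) and Kuchibhotla, Balakrishnan and Wasserman (2024). Gaussian jitter was used for symmetric location problems by Gupta, Lee and Price (2023). The unwrapping recursion is that of Itoh (1982).

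## 3. Minimax Properties

We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le L^Cb$, for all large $n$. Constants do not depend on $n,\lambda,q,\beta$ or the noise. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

### 3.1. Model specification

- **(A.1)** The sites are i.i.d. uniform on $\mathcal D_n$, with $\lambda\to\infty$ and $k\to\infty$.
- **(A.2)** The function $\mathbf x_0:[0,1]^2\to\mathbb R^p$ is fixed and Lipschitz. Its components are linearly independent, and the first equals 1.
- **(A.3)** The field $\epsilon$ is the convolution of Gaussian white noise with a fixed real kernel $g_\epsilon$. For some $\nu\in(0,1)$ and $c>0$, we have $|\hat g_\epsilon(\mathbf v)|^2\asymp(1+\|\mathbf v\|^2)^{-1-\nu}$ and $\int_{\|\mathbf s\|>r}g_\epsilon^2\lesssim e^{-cr}$.
- **(A.4)** There is an unknown nonrandom set $G_n$ of at least $qn$ indices for which $\eta_i=0$. The other $\eta_i$ are i.i.d. from an unknown symmetric law $F$, which may depend on $n$. The sites, the field and the noise are independent.

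Condition (A.1) is the asymptotic framework of CL with a random design. Condition (A.3) holds for every Matérn field with $\nu<1$, since $g_\epsilon$ is then a Bessel kernel. The exponential covariance used in the simulations of CL has $\nu=1/2$. Condition (A.4) imposes no moment or shape restriction beyond symmetry.

Let $\mathcal R_n$ be the infimum of those $r$ for which some, possibly randomized, estimator satisfies
$$\sup_{\beta,G_n,F}P(\|\tilde\beta-\beta\|>r)\le1/4 .$$
The estimator may use $q$ and the law of $\epsilon$. Put
$$r_n=\frac1\lambda+\frac h{q\sqrt n}.$$

**Remark 3.1.** CL also multiply each corrupted reading by a factor $1+M_i$, with $M_i$ centered. They justify their centering condition (C.11) by symmetry of the total error. At a corrupted site with trend $m$, the third moment of that error, if it exists, is
$$m^3EM_i^3+3m\operatorname{Var}(\epsilon)\,(EM_i^3+2EM_i^2)+E\eta_i^3 .$$
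If this vanishes for four values of $m$, then $M_i=0$. So the additive model is essentially the case in which their justification applies.

### 3.2. Limits on the rate of convergence

**Theorem 3.1.** *Under (A.1)–(A.4), the following hold for large $n$.*

*(a) $\mathcal R_n\gtrsim1/\lambda$, even if $q=1$.*

*(b) If $nq^2\ge1$, then $\mathcal R_n\gtrapprox r_n$.*

*(c) There is a constant $c>0$ such that $\mathcal R_n=\infty$ if $nq^2\le c$.*

Parts (a) and (c) are routine, and the substance is in (b). We explain the exponent informally. Give the noise a flat density of height about $q/h$, with a notch of width $h$ that compensates for the exact observations. Single observations then carry information $nq^2/h^2$ about the intercept.

Two exact readings within distance $h^{1/\nu}$ agree to within $h$, and there are about $nkq^2h^{2/\nu}$ such pairs. Accidental agreements near the trend are $1/h$ times as frequent. Hence pairs carry information $nkq^2h^{1+2/\nu}$. The sum of the two amounts is smallest when $kh^{3+2/\nu}\asymp1$, which is (2.1).

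**Remark 3.2.** Theorem 3.2 of CL bounds the second moment of the leading error term of the VS estimator by $C(n^{-1}+\lambda^{-4})$. This bound cannot hold as stated. With only an intercept and no corruption, that term is the average of $c\,\epsilon(\mathbf s_i)e^{-c'|\epsilon(\mathbf s_i)|}$. Its projection on the linear span of the field is a fixed positive multiple of the average of the $\epsilon(\mathbf s_i)$. By the terms with $j=0$ in Lemma A.1 and the Cauchy–Schwarz inequality, this average has variance $\gtrsim\lambda^{-2}$.

### 3.3. Attainment of the lower bound

**Theorem 3.2.** *Under (A.1)–(A.4) there are constants $A$ and $C$ such that, if $nq^2\ge L^A$, the estimator of Section 2 satisfies*
$$\sup_{\beta,G_n,F}P\big(\|\hat\beta-\beta\|>L^Cr_n\big)\to0 .$$
*The estimator uses $\nu$, but not $q$, $G_n$ or $F$.*

The two theorems give the following at once.

**Corollary 3.1.** *Assume (A.1)–(A.4) and $nq^2\ge L^A$. Then $r_n\lessapprox\mathcal R_n\lessapprox r_n$. In particular, $\mathcal R_n\lessapprox1/\lambda$ if and only if $q\gtrapprox k^{-(5\nu+2)/(6\nu+4)}$.*

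For the exponential covariance, this says that about $k^{5/14}$ of the $k$ readings per unit area must be exact for the clean-data rate to survive. The rate $1/(q\sqrt n)$ would have required $k^{1/2}$. The next statement confirms, within our noise class, that the gain comes from dependence.

**Proposition 3.1.** *Assume (A.1), (A.2) and (A.4), with the $\epsilon(\mathbf s_i)$ replaced by independent $N(0,1)$ variables. Then $\mathcal R_n\gtrapprox1/(q\sqrt n)$.*

**Table 1.** Orders of the error, up to logarithms, for $\nu=1/2$ and $\lambda=n^{0.325}$.

| $q$ | $1/(q\sqrt n)$ | Minimax error under (A.1)–(A.4) |
|---|---|---|
| constant | $n^{-0.50}$ | $n^{-0.325}$ |
| $n^{-0.20}$ | $n^{-0.30}$ | $n^{-0.325}$ |
| $n^{-0.30}$ | $n^{-0.20}$ | $n^{-0.25}$ |
| $n^{-0.45}$ | $n^{-0.05}$ | $n^{-0.10}$ |

## 4. Conclusion

For a rough Gaussian field sampled at uniform sites under i.i.d. symmetric additive noise, we have found the best accuracy that can be guaranteed whatever the noise law, up to logarithms. When exact readings are rare, this accuracy depends on the local smoothness of the field, although the parameter describes only the large-scale trend.

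Our estimator is a theoretical device, and we make no claim about its finite-sample behavior. The logarithmic factors remain undetermined. So do the rates for $\nu\ge1$ and for noise laws that vary over space, as they do under multiplicative corruption.

## Appendix A. Proofs

### A.1. Auxiliary lemmas

Fix a smooth $\psi\ge0$ that vanishes outside $[-1,1]^2$ and satisfies $\sum_{l\in\mathbb Z^2}\psi(\mathbf s-l)=1$. Put $\psi_{jl}(\mathbf s)=\psi(2^j\mathbf s-l)$, and call $2^{-j}(l+[-1,1]^2)$ its *box*. For each $\mathbf s$ and $j$, some $\psi_{jl}(\mathbf s)$ is at least $1/4$.

**Lemma A.1.** *Let $a_j=c2^{-j\nu}/(j+1)$, with $c$ small. Then $\epsilon$ has the law of*
$$\epsilon^\circ+\sum_{j\ge0}\sum_la_j\xi_{jl}\psi_{jl},$$
*where the $\xi_{jl}$ are i.i.d. $N(0,1)$ and $\epsilon^\circ$ is an independent Gaussian field.*

*Proof.* If $\sum_lc_l^2=1$, then $\sum_lc_l\psi_{jl}$ has $L^2$ norm $\lesssim2^{-j}$ and Sobolev $H^2$ norm $\lesssim2^j$. By interpolation, its $H^{1+\nu}$ norm is $\lesssim2^{j\nu}$. Duality and (A.3) now give
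$$\sum_l\Big(\int\psi_{jl}\,dm\Big)^2\lesssim2^{2j\nu}\operatorname{Var}\Big(\int\epsilon\,dm\Big)$$
for every finitely supported signed measure $m$. Multiply by $a_j^2$ and sum over $j$. For small $c$, the covariance of $\epsilon$ minus that of the series is nonnegative definite. ∎

**Lemma A.2.** *There is an even function $\kappa$ supported on $[-1,1]$, with $\int\kappa=1$ and $|\kappa|\lesssim L^2$, that has the following property. Let $\kappa_h=\kappa(\cdot/h)/h$, and let $\varphi$ be a normal density with standard deviation at least $h$. Then $\varphi-\kappa_h*\varphi$ is negligible in $L^1$ and in $L^\infty$. The same holds with $h$ replaced by 1.*

*Proof.* Let $M=\lceil L\rceil$ and $\kappa=\sum_{j<M}P_j(0)P_j$, where the $P_j$ are the orthonormal Legendre polynomials (Tsybakov, 2009, Section 1.2.2). The moments of $\kappa$ of orders $1,\dots,M-1$ vanish, and $|P_j|\le\sqrt{j+1/2}$. The $M$th derivative of the standard normal density has both norms at most $\sqrt{M!}$. Taylor's formula therefore bounds both norms in question by $\|\kappa\|_1/(h\sqrt{M!})$. ∎

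We write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma A.3.** *Let $(P_u)_{u\in\mathbb R}$ be a dominated family with $d_H^2(P_u,P_{u'})\le\sigma$ for $|u|,|u'|\le L$, where $\sigma\ge1/n$. For $|\Delta|\le1$, its mixtures under $N(0,1)$ and $N(\Delta,1)$ satisfy $d_H^2\lesssim\Delta^2\sigma$.*

*Proof.* Let $\pi$ be the average of the two normal laws, and write their difference as $D\,d\pi$. Then $|D(u)|\le|\Delta|(1+|u|)$ and $\int D\,d\pi=0$. Put $\bar p=\int p_u\,d\pi$. By the Cauchy–Schwarz inequality,
$$\Big(\int Dp_u\,d\pi\Big)^2=\Big(\int D(p_u-\bar p)\,d\pi\Big)^2\le4\bar p\int D^2(\sqrt{p_u}-\sqrt{\bar p})^2\,d\pi .$$
Use $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ and the convexity of $d_H^2$. The squared distance between the mixtures is then at most $2\iint D(u)^2d_H^2(P_u,P_{u'})\,d\pi\,d\pi$. The region outside $[-L,L]^2$ contributes $\Delta^2$ times a negligible quantity. ∎

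The remaining lemmas concern the upper bound.

**Lemma A.4.** *At a cost $o(1)$ in total variation, we may assume the following.*

- *The subsampled sites form a Poisson process of intensity $k/L$.*
- *The $\eta_i$ are i.i.d. from a symmetric law $\mu$ with $\mu\{0\}\ge q$.*
- *The field $\epsilon$ is centered, stationary and Gaussian, has variogram $\lesssim\|\mathbf s\|^{2\nu}$, and is independent on sets more than $L^2$ apart.*

*Proof.* Drawing $m$ balls with and without replacement from a two-color urn of $n$ balls gives laws within total variation $4m/n$ (Diaconis and Freedman, 1980). Applied to the labels "good" and "bad", this gives the first two claims.

Next multiply $g_\epsilon$ by a Lipschitz cutoff that equals 1 for $\|\mathbf s\|\le L^2/4$ and 0 for $\|\mathbf s\|\ge L^2/2$. The resulting field has the stated properties, and its covariance differs negligibly from that of $\epsilon$. With probability $1-o(1)$, all sites are at least $n^{-2}$ apart. Lemma A.1 then bounds the least eigenvalue of the covariance matrix at the sites below by $n^{-C}$. Hence the two Gaussian laws at the sites differ negligibly. ∎

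Now let $\mu$ be a symmetric measure of mass at most 1 on $[-n^5,n^5]$, with $\mu\{0\}\ge q\ge n^{-1/2}$. Let $f$ be the density of $\mu*N(0,h^2)$, and put $b=\max f$, so that $b\gtrsim q/h$. For a given $B$ define
$$V_x(t)=\int w_x(z)e^{\mathrm itz}f(z)\,dz,\qquad v(t)=\max_x|V_x(t)|,\qquad Q(x,B)=\int\chi|V_x|^4\,dt .$$
Write $\langle\cdot,\cdot\rangle$ and $|\cdot|_\chi$ for the inner product and norm of $L^2(\chi\,dt)$. Note that $|\chi''|\lesssim\chi\lessapprox h^{-3}$. On $\{|t|>L^3/h\}$, both $\chi$ and its integral are negligible.

The next lemma is the key to the upper bound. It finds a window at which close pairs are sensitive to a shift, whatever the noise law.

**Lemma A.5.** *(i) For $B\ge1$ and $j\le3$, up to negligible terms,*
$$|\partial_x^jV_x(t)|\lesssim(L/B)^jv(t),\qquad\|\partial_x^jV_x\|_{L^4(\chi)}\lesssim(L/B)^j\max_{x'}Q(x',B)^{1/4}.$$

*(ii) There are $B\in[L^6,n^C]$ and a maximizer $x\in[-n^C,n^C]$ of $Q(\cdot,B)$ such that $Q=Q(x,B)$ satisfies*
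$$Q\gtrapprox b^4B^3,\qquad\Lambda:=-\big\langle|V_x|^2,\partial_x^2|V_x|^2\big\rangle\ge\frac Q{3LB^2}.$$

*Proof.* (i) Let $w(z)=e^{-z^2/2}$. Cutting off its Fourier transform smoothly outside $[-L,L]$ gives $w^{(j)}=w*k_j$, up to a uniformly negligible function, with $\|k_j\|_1\lesssim L^j$. Rescale by $B$, integrate against $e^{\mathrm itz}f(z)$, and use Minkowski's inequality.

(ii) Take first $B=L^6$, and let $x_1$ be a mode of $f$. Fourier inversion gives $2\pi b\le\int|V_{x_1}|$. Since $|\hat f(t)|\le e^{-h^2t^2/2}$, we have $|V_{x_1}(t)|\le e^{-h^2t^2/4}$, so the range $|t|>L/h$ is negligible. On the remaining range $\int\chi^{-1/3}\lesssim L$. Hölder's inequality gives $Q(x_1,L^6)\gtrsim b^4/L^3$.

Let $(x,B)$ maximize $Q(x,B)B^{-3+1/L}$ over $x\in\mathbb R$ and $B\ge L^6$. We have $Q\le\int\chi\le n^C$, and $f$ has Gaussian tails beyond $n^5$. Hence a maximizer exists and satisfies $|x|,B\le n^C$. In particular $B^{1/L}\lesssim1$, and so $Q\gtrapprox b^4B^3$. Maximality also gives
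$$\partial_x^2Q\le0,\qquad B\,\partial_BQ\le(3-1/L)Q,\tag{1}$$
including when $B=L^6$.

For a function $\Xi$ of four variables, write
$$[\Xi]=\int\Xi\ \hat\chi(z_1-z_2-z_3+z_4)\prod_{i=1}^4w_0(z_i)f(x+z_i)\,dz_i,\qquad\hat\chi(z)=\int\chi(t)e^{\mathrm itz}dt .$$
Then $[1]=Q$. Let $y_0,y_1,y_2,y_3$ be $1/(2B)$ times
$$z_1+z_2+z_3+z_4,\quad z_1+z_2-z_3-z_4,\quad z_1-z_2+z_3-z_4,\quad z_1-z_2-z_3+z_4,$$
respectively, so that $\sum y_i^2=\sum z_i^2/B^2$. Exchanging $z_2$ with $z_3$ gives $[y_1^2]=[y_2^2]$. Exchanging $(z_1,z_2)$ with $(z_3,z_4)$ gives $[y_0y_1]=0$. Also,
$$\big|[y_3^2]\big|=\frac1{4B^2}\Big|\int\chi''|V_x|^4\Big|\lesssim\frac Q{B^2}.$$
Differentiating the Gaussian windows gives
$$B^2\partial_x^2Q=4[y_0^2]-4Q,\qquad B\,\partial_BQ=[y_0^2]+2[y_1^2]+[y_3^2],\qquad B^2\Lambda=2Q-[(y_0+y_1)^2].$$
By (1), $[y_0^2]\le Q$, and therefore
$$B^2\Lambda=2Q-\tfrac12\big([y_0^2]+B\,\partial_BQ-[y_3^2]\big)\ge\frac Q{2L}-\frac{CQ}{B^2}\ge\frac Q{3L}.\qquad∎$$

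**Lemma A.6.** *In the model of Lemma A.4, let $\lambda\ge L^A$ and $nq^2\ge L^A$, with $A$ large. For every $\mu$ there is a rule with the following property. If $u=\beta-\theta$ is nonrandom and $\|u\|\lesssim L$, then, with probability $1-O(L^{-4})$, the statistic computed in group $a$ differs from $\mathbf x_0(\mathbf e_a)'u$ by at most $C\|u\|/L+L^Cr_n$. The constant $C$ does not depend on $A$.*

*Proof.* None of the exponents implicit in this proof depends on $A$. Put $y=\epsilon+\mathbf x'u$, so that $R_i=y(\mathbf s_i)+\eta_i$. By Dudley's bound and Gaussian concentration, the following holds outside a negligible event:
$$|\epsilon|\le L,\quad|y|\lesssim L,\quad\text{and }\epsilon,y\text{ vary by at most }h/L^7\text{ over distances up to }3d.\tag{2}$$

For some $j\le n^3$, the value $H=3jn$ satisfies $P(\,||\eta_1|-H|\le n)\le n^{-3}$. With probability $1-O(n^{-2})$, the discarded observations are then exactly those with $|\eta_i|>H$. We may therefore replace $\mu$ by its restriction to $[-H,H]$, and take $x,B,Q,\Lambda$ from Lemma A.5.

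We argue with exact parameter values. All the population quantities below are $n^C$-Lipschitz in the parameters, and all tolerances are at least $n^{-C}$, after dividing by $\|u\|$ where it appears. So rounding to the grid is harmless when $C_0$ is large.

**Case 1: $Kv(t)^2<L^{10}bB$ for all $t\in[1,L^3/h]$.** We use the pair statistic. The function $v$ is even, and $v^2\le v\lesssim bB$. Moreover $\chi\lessapprox K$ by (2.1), and $\chi\lesssim1$ when $|t|\notin[1,L^3/h]$. Hence
$$\chi(t)v(t)^2\lessapprox bB\quad\text{for all }t.\tag{3}$$

A sum $\sum_{i\ne j}T$ over a Poisson process has variance $2\iint T^2+4\int(\int T)^2$, where the integrals are against the intensity. Since $f\le b$, $NK\gtrapprox n$ and $K\gtrapprox h^{-3}$, this gives
$$\operatorname{Var}(\mathbb U(T^\pm)\mid y)\lessapprox\frac{b^2h^3}n\iint T^2\,dz\,dz'+\frac bn\sup_{m\in\mathbb R}\int\Big(\int T(z,z')f(z'-m)\,dz'\Big)^2dz.\tag{4}$$

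Put $S_{x,e}(t)=\operatorname{Re}\{e^{\mathrm ite}V_{x-e/2}(t)\overline{V_{x+e/2}(t)}\}$, which is even in $e$. Suppose two sites have $y$-values $m\pm e/2$. Integrating out their noise and jitter turns $G_t$ into $S_{x-m,e}(t)$. It turns the reflected kernel $G_t(-\cdot,-\cdot)$ into $S_{x+m,e}(t)$.

Let $|m|\lesssim L$, $|e|\le h/L^7$ and $j\le2$. Then $|m|L/B\lesssim L^{-4}$, and $|te|\le L^{-4}$ for $|t|\le L^3/h$. Lemma A.5(i) and Hölder's inequality give
$$|\partial_x^jS_{x,0}|_\chi\lesssim(L/B)^j\sqrt Q,\qquad|\partial_x^jS_{x+m,e}-\partial_x^jS_{x,0}|_\chi\lesssim L^{-4}(L/B)^j\sqrt Q.\tag{5}$$

*The first patch.* By (2) and (5), $|E(\hat S\mid y)-S_{x,0}|_\chi\lesssim L^{-4}\sqrt Q$. By (3) and (4),
$$\int\chi\operatorname{Var}(\hat S(t)\mid y)\,dt\lessapprox\int\chi\Big(\frac{b^2h^3B^2}n+\frac{bBv(t)^2}n\Big)dt\lessapprox\frac{b^2B^2}{nh}\lessapprox\frac Q{nq^2}.$$
So $|\hat S-S_{x,0}|_\chi\lesssim L^{-4}\sqrt Q$ with probability $1-O(L^{-4})$. We fix such an $\hat S$. The second patch is independent of it.

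*The second patch: variance.* The kernel (2.2) equals $\int\chi\hat S\,\partial_xG_t\,dt$. We have $w_x(z)w_x(z')\le\exp\{-(z+z'-2x)^2/(4B^2)\}$. Plancherel's theorem in the variable $z-z'$ therefore gives
$$\iint T^2\lesssim B^{-1}\int\chi^2\hat S^2\lessapprox\frac Q{Bh^3}.$$
Next, with $\hat S$ held fixed,
$$\int T(z,z')f(z'-m)\,dz'=\partial_x\Big\{w_x(z)\int\chi(t)\hat S(t)e^{\mathrm it(z-m)}\overline{V_{x-m}(t)}\,dt\Big\}.$$
By Plancherel's theorem, Lemma A.5(i) and (3), the squared $L^2$ norm of this function is $\lessapprox bQ/B$. Now (4) yields
$$\operatorname{Var}\big(\mathbb U(T^-)/\Lambda\mid y\big)\lessapprox\frac{b^2Q}{nB\Lambda^2}\lessapprox\frac{b^2B^3}{nQ}\lessapprox\frac1{nb^2}\lesssim\frac{h^2}{nq^2}.\tag{6}$$

*The second patch: mean.* For sites $\mathbf s,\mathbf s'$ in a common cell, let $m=\{y(\mathbf s)+y(\mathbf s')\}/2$ and $e=y(\mathbf s)-y(\mathbf s')$. Then $E(\mathbb U(T^-)/\Lambda\mid y)$ is the average over such pairs of
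$$\Phi(m,e)=-\frac1{2\Lambda}\int_{-m}^m\langle\hat S,\partial_x^2S_{x+m',e}\rangle\,dm'.$$
The function $\Phi$ is odd in $m$. By (5) and the lower bound on $\Lambda$, we have $\partial_m\Phi=1+O(1/L)$ in the range allowed by (2). With $m_\epsilon=\{\epsilon(\mathbf s)+\epsilon(\mathbf s')\}/2$, it follows that
$$\Phi(m,e)=\Phi(m_\epsilon,e)+\mathbf x_0(\mathbf e_a)'u+O(\|u\|/L).$$

Because $\epsilon$ is stationary and Gaussian, $m_\epsilon$ is symmetric and independent of $e$. Hence the variables $\Phi(m_\epsilon,e)\mathbf 1\{|m_\epsilon|\le L,|e|\le h/L^7\}$ are centered. They are bounded by $2L$, and they are independent for cells more than $L^2$ apart. Their average thus has variance $\lessapprox\lambda^{-2}$. Together with (6), Chebyshev's inequality completes Case 1.

**Case 2: $Kv^2\ge L^{10}bB$, where $v=v(t)$, for some $t\in[1,L^3/h]$.** We use the phase statistic with this $t$. We choose a new $x$, and $\alpha$, so that $e^{\mathrm i\alpha}V_x(t)=v$. Since $v\lesssim bB$, we also have $Kv\gtrsim L^{10}$.

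Let $\mathbf s_c$ be the center of cell $c$, and let $\tilde\eta_i$ be noise plus jitter. Put
$$\tilde E_c(y)=e^{-\mathrm ity(\mathbf s_c)}E_c=K^{-1}\sum_{\mathbf s_i\in c}\Psi(\tilde\eta_i+y(\mathbf s_i))\,e^{\mathrm it\{\tilde\eta_i+y(\mathbf s_i)-y(\mathbf s_c)\}}.$$
Define $\tilde E_c(\epsilon)$ by the last expression, with $\epsilon$ in place of $y$. Given the field, the mean of $\tilde E_c(y)$ is the cell average of
$$e^{\mathrm it\{y(\mathbf s)-y(\mathbf s_c)\}}\Big(e^{\mathrm i\alpha}V_{x-y(\mathbf s)}(t)+\overline{e^{\mathrm i\alpha}V_{x+y(\mathbf s)}(t)}\Big).$$
By (2) and Lemma A.5(i), this is $2v\{1+O(L^{-4})\}$. The variance is $\lesssim bB/K\le v^2L^{-10}$, and each term is at most $2/K\lesssim vL^{-10}$. By Bernstein's inequality for Poisson sums, outside a negligible event, both $\tilde E_c(y)$ and $\tilde E_c(\epsilon)$ equal $2v\{1+O(L^{-3})\}$ for every $c$.

Now consider $\tilde E_c(y)-\tilde E_c(\epsilon)$, and differentiate along the segment from $\epsilon$ to $y$. Since $L/B+td\lesssim L^{-4}$, this difference has mean $O(v\|u\|L^{-4})$. Its variance is $\lesssim\|u\|^2bB/K$, and its terms are $\lesssim\|u\|/K$. Bernstein's inequality gives
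$$|\operatorname{Arg}\tilde E_c(y)-\operatorname{Arg}\tilde E_c(\epsilon)|\lesssim\|u\|L^{-3}.\tag{7}$$

Between adjacent cells, $ty(\mathbf s_c)$ changes by at most $L^{-4}$. Hence there is a single integer $m$ such that
$$\phi_c=ty(\mathbf s_c)+\operatorname{Arg}\tilde E_c(y)+2\pi m\quad\text{for all }c.$$
It follows that $tR_i-\phi_{c(i)}=t\eta_i-2\pi m+O(L^{-3})$.

Outside a negligible event, the numbers of positive and negative $\eta_i$ in the patch differ by at most $L\sqrt n$, while $\gtrapprox nq$ of them are zero. Their median is therefore 0, and $\hat m=-m$. By (7), the statistic equals
$$\mathbf x_0(\mathbf e_a)'u+O(\|u\|/L)+N^{-1}\sum_c\big\{\epsilon(\mathbf s_c)+t^{-1}\operatorname{Arg}\tilde E_c(\epsilon)\big\}.$$
Changing the signs of $\epsilon$ and the $\tilde\eta_i$ conjugates $\tilde E_c(\epsilon)$, so the summands are centered. They have bounded variance and range of dependence $O(L^2)$. Their average has variance $\lessapprox\lambda^{-2}$, and Chebyshev's inequality completes the proof. ∎

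### A.2. Proofs of the main results

#### A.2.1. Proof of Theorem 3.1

We compare intercepts that differ by $\Delta$. If the two data laws are within total variation $1/4$, every estimator errs by at least $\Delta/2$ with probability at least $3/8$ under one of them. Hence $\mathcal R_n\ge\Delta/3$.

We may use i.i.d. symmetric noise with an atom of mass $2q$ at zero. When $nq\to\infty$, this is a mixture of models satisfying (A.4), apart from an event of probability $o(1)$. Likewise, we may give the estimator a Poisson sample of intensity $2k$, which has at least $n$ points with probability $1-o(1)$.

**Part (a).** By Lemma A.1, shifting the intercept by $\Delta$ is the same as shifting $O(\lambda^2)$ coefficients $\xi_{0l}$ by $\Delta/a_0$. The total variation distance is $O(\lambda\Delta)$.

**Part (c).** By monotonicity we may take $q=\sqrt{c/n}$. Let $P(\eta=j\Delta)=\tanh(\gamma/2)e^{-\gamma|j|}$ for $j\in\mathbb Z$, where $\tanh(\gamma/2)=2q$. This law and its shift by $\Delta$ have likelihood ratio $e^{\pm\gamma}$. The two data laws therefore satisfy $d_H^2\lesssim nq^2=c$, however large $\Delta$ is.

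**Part (b).** Put $\sigma=kq^2/h^2$, so that $\sigma\ge1/n$ and $h/(q\sqrt n)=1/(\lambda\sqrt\sigma)$. By (a), we may assume $\sigma\le L^{-A_1}$ for a large constant $A_1$. The exponents implicit below do not depend on $A_1$. Define
$$W=\frac h{qL^3},\qquad g(z)=\frac1{4W}e^{-(|z|/W-1)_+},\qquad\mu=g+2q(\delta_0-\kappa_h),\tag{8}$$
where $\delta_0$ is the unit mass at zero. Then $W\ge L^{A_1/2-3}$ and $2q|\kappa_h|\le g/2$. So $\mu$ is a symmetric probability law with an atom of mass $2q$ at zero.

Hiding an atom by matching low frequencies is familiar from Cai and Jin (2010) and Kotekal and Gao (2024). The additional task here is to control clusters of nearby observations. We do so with moment bounds of the kind used for Gaussian local times (Berman, 1973).

*Step 1: localization.* Split the indices $l$ of the $\xi_{0l}$ into 16 classes modulo $4\mathbb Z^2$, and shift one class at a time. Within a class, the blocks $D=l+(-2,2)^2$ are disjoint. Call $\xi_{jl'}$ *free* in $D$ if $j\ge1$ and its box lies in $D$.

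Condition on $\epsilon^\circ$ and on all coefficients except the free ones and the $\xi_{0l}$ of the class. The data in different blocks are then independent, and the data outside the blocks are unaffected by the shift. After subtracting the known part, the signal in $D$ given $\xi_{0l}=u$ is
$$y(\mathbf s)=a_0u\,\psi(\mathbf s-l)+U(\mathbf s),$$
where $U$ is the sum of the free terms. Let $P_u$ be the law of the data in $D$. These laws are dominated, since $U$ has a joint density at any finite set of points of $D$. We claim that
$$d_H^2(P_u,P_{u'})\lessapprox\sigma\qquad\text{for }|u|,|u'|\le L.\tag{9}$$

Given (9), apply Lemma A.3, add over the $O(\lambda^2)$ blocks, and use the triangle inequality over the 16 classes. The two data laws then satisfy $d_H^2\lessapprox\lambda^2\Delta^2\sigma$ for $\Delta\le a_0$. The choice $\Delta=L^{-C}h/(q\sqrt n)$ proves (b). It remains to prove (9).

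*Step 2: a second-moment formula.* Condition the free coefficients on $|\xi_{jl'}|\le L(j+1)$. This changes $P_u$ negligibly, keeps the coefficients independent, and gives $|y|\lesssim L$.

Replace $\delta_0-\kappa_h$ by its convolution $r$ with the uniform density on $[-\zeta,\zeta]$, where $\zeta<h$. Our bounds will be uniform in $\zeta$. They pass to the limit $\zeta\to0$ because $d_H$ is lower semicontinuous under weak convergence. Note that $\|r\|_1\lesssim L^2$.

Let $\omega(\rho)=\rho^\nu/\log(e/\rho)$, so that $a_j\asymp\omega(2^{-j})$. Let $j_0$ be the largest $j$ with $a_j\ge4h$, and put $\delta=2^{-j_0}$. Then $\omega(\delta)\asymp h$ and $\delta^\nu\lesssim Lh$.

Split $U=U_0+U_1$ into a coarse part ($j<j_0$) and a fine part ($j\ge j_0$). Divide $D$ into dyadic *tiles* of side $\delta$. Summing geometric series shows that $|U_1|$, and the oscillation of $U_0$ on a tile, are $\lesssim L\delta^\nu\lesssim L^2h$. Call the two outer layers of tiles the *rim*. On the rim, $y=U_1$.

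Put $\bar r_{\mathbf s}(z)=Er(z-U_1(\mathbf s))$ on the rim, and $\bar r_{\mathbf s}=0$ elsewhere. Let $P^*$ be the Poisson law with intensity $2k\,g_{\mathbf s}(z)$, where $g_{\mathbf s}=g+2q\bar r_{\mathbf s}\ge g/2$. This law does not depend on $u$.

For Poisson laws with intensities $m_1,m_2$ and reference intensity $m$, the product of the two likelihood ratios has mean $\exp\int(m_1-m)(m_2-m)/m$. In our case the difference of intensities is $2k$ times
$$\{g(z-y)-g(z)\}+2q\{r(z-y)-\bar r_{\mathbf s}(z)\}.$$
The first term vanishes for $|z|\le W/2$ and is $O(Lg/W)$. The second vanishes for $|z|>W/2$. Let $y'$ be an independent copy of $y$ with the same $u$. Then
$$E_{P^*}\Big(\frac{dP_u}{dP^*}\Big)^2\le e^{CkL^2/W^2}Ee^X,\qquad X=\int_D\Gamma(\mathbf s)\,d\mathbf s,\tag{10}$$
where
$$\Gamma(\mathbf s)=8kq^2\,\mathbf 1_{\mathcal D_n}(\mathbf s)\int\frac{\{r(z-y(\mathbf s))-\bar r_{\mathbf s}(z)\}\{r(z-y'(\mathbf s))-\bar r_{\mathbf s}(z)\}}{g_{\mathbf s}(z)}\,dz .$$
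Here $kL^2/W^2=L^8\sigma$.

*Step 3: the fine scales.* Let $E'$ denote expectation given the coarse parts $U_0,U_0'$. On the rim, $E'\Gamma(\mathbf s)=0$ by the definition of $\bar r_{\mathbf s}$. Off the rim, $y(\mathbf s)$ contains an independent summand $a\xi$ of level $j_0$ with $a\ge h$. Its density differs negligibly from a normal density. Lemma A.2 shows that $E'r(z-y(\mathbf s))$ is negligible, uniformly in $z$. Hence $E'\Gamma(\mathbf s)$ is negligible.

For higher moments, take points $\mathbf t_1,\dots,\mathbf t_m\in D$. Let $\rho$ be the smaller of 1 and the distance from $\mathbf t_m$ to $\partial D\cup\{\mathbf t_1,\dots,\mathbf t_{m-1}\}$. We use the following fact.

> (∗) If $3\cdot2^{-j}<\rho$, some free $\psi_{jl'}$ is at least $1/4$ at $\mathbf t_m$ and vanishes at $\mathbf t_1,\dots,\mathbf t_{m-1}$. Given all other coefficients, $y(\mathbf t_m)$ has density $\lesssim1/a_j$.

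Apply (∗) with the smallest admissible $j\ge j_0$. The conditional mean of $|r(z-y(\mathbf t_m))|$ is then $\lesssim\|r\|_1/\omega(\rho\wedge\delta)$, and so is $|\bar r_{\mathbf t_m}(z)|$. The conditional mean of $|\Gamma(\mathbf t_m)|$ is therefore $\lesssim kq^2W\|r\|_1^2/\omega(\rho\wedge\delta)$.

Because $\nu<1$, the integral of $1/\omega(\rho\wedge\delta)$ over $\mathbf t_m$ in a tile is $\lesssim m\delta^2/h$. Let $X_c$ be the integral of $\Gamma$ over tile $c$. Induction on $m$ gives
$$E'|X_c|^m\le m!\,\vartheta^m,\qquad\vartheta=L^Ckq\delta^2 .$$
By (2.1),
$$\vartheta^2/\delta^2\lessapprox k^2q^2h^{2/\nu}=\sigma/h.\tag{11}$$
In particular $\vartheta^2\lessapprox\sigma$, so $\vartheta\to0$. Expanding the exponential gives $E'e^{9X_c}\le e^{C\vartheta^2}$.

Let $\mathcal A$ be the area of $\{\mathbf s\in D:|U_0(\mathbf s)-U_0'(\mathbf s)|\le CL^2h\}$. This set contains the rim. On any tile not contained in it we have $|y-y'|>4h$, so $X_c=0$. Tiles whose indices agree modulo $3\mathbb Z^2$ involve disjoint sets of fine coefficients. Hölder's inequality over these nine classes gives
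$$E'e^X\le\exp(C\vartheta^2\mathcal A/\delta^2).$$

*Step 4: the coarse scales.* If $\rho>6\delta$, the smallest $j$ allowed in (∗) is below $j_0$. Given the other coefficients, the event $|U_0(\mathbf t_m)-U_0'(\mathbf t_m)|\le CL^2h$ then has probability $\lesssim L^2h/\omega(\rho)$. For $\rho\le6\delta$ the same bound is trivial.

Since $\int_Dd\mathbf t_m/\omega(\rho)\lesssim m$, induction gives $E\mathcal A^m\le m!\,(CL^2h)^m$. By (11),
$$Ee^X\le\sum_{m\ge0}(CL^2h\,\vartheta^2/\delta^2)^m\le1+L^C\sigma .$$
Thus (10) bounds the chi-square divergence of $P_u$ from $P^*$, and hence $d_H^2(P_u,P^*)$, by $L^C\sigma$. The triangle inequality gives (9). ∎

#### A.2.2. Proof of Proposition 3.1

For $q>L^{-3}$, the clean-data bound $n^{-1/2}$ suffices. For $nq^2\le c$, the proof of Theorem 3.1(c) applies unchanged.

In the remaining range, use the law (8) with $h$ replaced by 1. By Lemma A.2, the density of $\epsilon+\eta$ differs negligibly in $L^1$ from $g*\varphi$, where $\varphi$ is standard normal. Since $\log g$ is $1/W$-Lipschitz, $g*\varphi$ and its shift by $\Delta$ satisfy $d_H^2\lesssim\Delta^2/W^2$. Take $\Delta=cW/\sqrt n$. ∎

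#### A.2.3. Proof of Theorem 3.2

We work in the model of Lemma A.4. Outside a negligible event every patch contains a site, so all pilots are well defined.

*The pilot.* Put $e_i=\epsilon(\mathbf s_i)+\eta_i$ and $\mathbf x_i=\mathbf x(\mathbf s_i)$. Among the observations in the $p$ pilot patches, let $I=\{i:|\eta_i|\le L\}$. On the event $\sup|\epsilon|\le L$, every $u\in\mathbb R^p$ satisfies
$$\sum_i\big(|e_i-\mathbf x_i'u|-|e_i|\big)\ge\sum_{i\in I}\big(|\mathbf x_i'u|-4L\big)-\|u\|\,\Big\|\sum_{i\notin I}\operatorname{sgn}(\eta_i)\mathbf x_i\Big\|.$$
Outside a negligible event, the last norm is $\lesssim L\sqrt n$, and each patch contains between $m/2$ and $2m$ members of $I$. Here $m\gtrapprox nq$ is their common expected number.

Because $\mathbf X_0$ is invertible, $|\mathbf x_i'u|\gtrsim\|u\|$ throughout at least one patch. The right side is therefore at least $cm\|u\|-CmL-CL\sqrt n\,\|u\|$. For large $A$, this is positive once $\|u\|$ exceeds a large multiple of $L$. So every pilot has error $O(L)$. This proves the theorem when $\lambda<L^A$.

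*One rule is accurate.* Let $\lambda\ge L^A$. Then different patches are independent, and $r_n\le2L^{-A/2}$. For the rule of Lemma A.6, each iteration turns an error $\|u\|\lesssim L$ into one of at most $\|u\|/4+L^Cr_n$, except with conditional probability $O(L^{-4})$. There are $O(L^3)$ iterations over all replicates. Hence, with probability $1-o(1)$, all $J$ replicates of this rule have error $\lessapprox r_n$. Its box then has diameter $\lessapprox r_n$.

*Every box contains $\beta$.* Condition on the sites. For any rule, the error of a replicate is an odd function of the field, the noise and the jitter in its patches. The $J$ errors are thus independent and symmetric, so the box misses $\beta$ with probability at most $2p\,2^{-J}$. There are polynomially many rules and $J\ge L^2$. Hence all boxes contain $\beta$ outside a negligible event.

The selected box therefore contains both $\hat\beta$ and $\beta$, and its diameter is $\lessapprox r_n$. ∎

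## References

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 69–94.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38, 100–145.

Chakraborty, A. and Lahiri, S. N. (2019). On statistical properties of a veracity scoring method for spatial data. arXiv:1906.08843.

Chakraborty, A., Lahiri, S. N. and Wilson, A. (2020). A statistical analysis of noisy crowdsourced weather data. *Ann. Appl. Statist.* 14. arXiv:1902.06183.

Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *Proc. STOC*.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8, 745–764.

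d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *Proc. ICML*. arXiv:2009.14774.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. COLT*.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64, 1303–1317.

Itoh, K. (1982). Analysis of the phase unwrapping algorithm. *Appl. Opt.* 21, 2470.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Statist. Soc. B* 86. arXiv:2105.14577.

Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. *Proc. COLT*.

Tsakonas, E., Jaldén, J., Sidiropoulos, N. D. and Ottersten, B. (2014). Convergence of the Huber regression M-estimate in the presence of dense outliers. *IEEE Signal Process. Lett.* 21, 1211–1214.

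Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
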